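# Denoising noisy, linearly reduced data: covariance estimation is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider data $Y_i=A_iS_i+\varepsilon_i$, where the $A_i$ are known matrices, the signals $S_i$ are Gaussian with unknown covariance $\Sigma$, and the noise is white and Gaussian. Missing data, deconvolution and tomography all have this form. A common way to predict $S_i$ is to estimate $\Sigma$ and apply the resulting Wiener filter. In high dimensions $\Sigma$ cannot be estimated consistently, so it is unclear whether this method can compete with nonlinear ones. Dobriban, Leeb and Singer found a sign that it can: in a diagonally reduced spiked model, optimally tuned in-sample and out-of-sample shrinkage have the same asymptotic error.

We prove a general theorem behind this equality. For every prior on $\Sigma$, of any rank, and every sequence of reductions, the excess error of the out-of-sample Wiener filter over the Bayes denoiser, *summed over all samples*, is at most a constant times the prior variance of $\Sigma$. The constant depends only on the signal strength. The reductions need not commute, repeat, or identify $\Sigma$. In spiked models, the leave-one-out Wiener filter is within $O(n^{-1/2})$ of the best in-sample denoiser. Both orders are sharp.

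Consequently, plug-in Wiener filters match arbitrary denoisers up to a vanishing error, simultaneously for all $\Sigma$. For smooth denoisers we construct the matching covariance estimator explicitly.

## 1 Introduction

The Wiener filter, or best linear predictor (BLP), is the classical method for recovering a random signal from a noisy linear measurement. If $S$ has mean zero and covariance $\Sigma$, and $Y=AS+\varepsilon$ with white noise, it predicts $S$ by $W_A(\Sigma)Y$, where

$$W_A(\Sigma)=\Sigma A^\top(I+A\Sigma A^\top)^{-1}.\tag{1}$$

For Gaussian data with known $\Sigma$, no predictor has smaller mean squared error (MSE).

Here $\Sigma$ is unknown and must be learned from *linearly reduced* observations

$$Y_i=A_iS_i+\varepsilon_i,\qquad S_i\sim N(0,\Sigma),\quad \varepsilon_i\sim N(0,I_q).\tag{2}$$

The signals and noises are independent. The reductions $A_i\in\mathbb R^{q\times p}$ are known, and typically no two are alike. Examples include:

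1. **Missing data.** $A_i$ selects the observed coordinates, and predicting $S_i$ is noisy matrix completion.
2. **Deconvolution.** $A_i$ is a blur that changes from image to image (Bhamre et al., 2016).
3. **Structural variability in cryo-EM.** $S_i$ is a centered molecular volume and $A_i$ is a tomographic projection (Katsevich et al., 2015; Andén and Singer, 2018).
4. **Compressive acquisition.** $A_i$ is a sketch, possibly chosen in the light of earlier measurements.

A standard method in these problems is the empirical BLP (EBLP), which inserts an estimate of $\Sigma$ into (1). Its usual justification is consistency of that estimate, which fails when $p$ is comparable to $n$. Given the other samples, $S_i$ is then a mixture of Gaussians with very different covariances, and its Bayes denoiser is nonlinear in $Y_i$.

Dobriban, Leeb and Singer (2016) studied this regime for $\Sigma$ of fixed rank and diagonal reductions with iid entries. They considered two ways of shrinking along the empirical principal components. The *in-sample* denoiser computes the components from data that include $Y_i$, so it is nonlinear in $Y_i$. The *out-of-sample* denoiser applies a linear filter to a fresh observation. The optimal coefficients differ, yet the optimal asymptotic errors agree (their Prop. 4.4). The proof compares two explicit formulas. This leaves three questions:

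1. **Covariance estimation.** Does one estimate of $\Sigma$ retain everything the data say about how to denoise?
2. **Denoising.** Can a nonlinear method, such as a matrix completion algorithm or a trained network, beat every EBLP?
3. **In-sample and out-of-sample error.** Is their equality special to low rank, diagonal reductions and spectral methods?

We answer these questions for arbitrary reductions, with bounds that hold in every dimension. An overview follows.

### 1.1 Probabilistic results

Give $\Sigma$ any prior, and let $\hat\Sigma_i$ be its posterior mean after $i$ observations. Our main result, Thm. 2.1, is

$$\sum_{i=1}^\infty \mathbb E\big|\mathbb E[S_i\mid Y_1,\dots,Y_i]-W_{A_i}(\hat\Sigma_{i-1})Y_i\big|^2\le K\,\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2,$$

where $K$ depends only on the signal strength. For bounded eigenvalues, the right side is at most a constant times $\mathbb E|S_1|^2$. Thus the total benefit of nonlinearity, over an infinite data set, is worth a bounded number of signals. The loss includes the coordinates that $A_i$ does not observe. Thm. 2.3 gives a leave-one-out version for spiked models.

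### 1.2 Covariance estimation

In Sec. 3 we turn any smooth denoiser into a covariance estimator whose Wiener filter is nearly as good. The construction uses no prior, and needs one Jacobian and one convex projection per sample.

### 1.3 Denoising

In Sec. 4 we remove both the prior and the smoothness. In spiked models, every in-sample denoiser is matched by a leave-one-out EBLP on the same data (Thm. 4.1). In any rank, with iid reductions, it is matched to within $O(\operatorname{tr}\Sigma/k)$ by an out-of-sample EBLP trained on $k$ more reduced samples (Thm. 4.2). The equality of in-sample and out-of-sample errors follows in this generality (Cor. 4.3).

## 2 Probabilistic results

### 2.1 Main probabilistic results

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathcal I$ for mutual information. Let $\Theta$ be a compact convex set of positive semidefinite matrices. Throughout, we assume that for all $i$ and all $\Sigma\in\Theta$,

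$$\|A_i\|\le1,\qquad \|\Sigma\|\le B,\qquad \|I+A_i\Sigma A_i^\top\|\le b.\tag{3}$$

The first bound fixes the units, and $b=1+B$ is always allowed. Convexity is no restriction, since (3) passes to convex hulls. The reduced-noise model $Y_i=D_i(S_i+\varepsilon_i)$ is also covered. It is equivalent to (2) with $A_i$ the orthogonal projection onto the row space of $D_i$.

**Table 1: Definitions**

| Name | Definition |
|---|---|
| Posterior mean | $\hat\Sigma_i=\mathbb E[\Sigma\mid Y_{\le i}]$, where $Y_{\le i}=(Y_1,\dots,Y_i)$ |
| Leave-one-out posterior mean | $\hat\Sigma_{-i}=\mathbb E[\Sigma\mid Y_{-i}]$, where $Y_{-i}=(Y_j)_{j\le n,\,j\ne i}$ |
| Prior variance | $V=\mathbb E\lVert\Sigma-\mathbb E\Sigma\rVert_F^2$ |
| Radius of the class | $L=\sup_{\Sigma\in\Theta}\lVert\Sigma\rVert_F$ |
| Constant | $K=c_0(1+B)b^5$, with $c_0$ absolute |

**Theorem 2.1 (Arbitrary reductions).** *Let $\Sigma$ be drawn from any prior on $\Theta$. Each $A_i$ may be fixed or a function of $Y_{<i}$.*

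1. *The Bayes denoiser and the out-of-sample Wiener filter satisfy*
$$\sum_{i\ge1}\mathbb E\big|\mathbb E[S_i\mid Y_{\le i}]-W_{A_i}(\hat\Sigma_{i-1})Y_i\big|^2\le KV.\tag{4}$$
2. *The predictive laws satisfy*
$$\sum_{i\ge1}\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_i\mid Y_{<i})\,\big\|\,N(0,I+A_i\hat\Sigma_{i-1}A_i^\top)\big)\le44\,b^4V.$$
3. *The dependence of (4) on $B$ and $V$ is sharp. For every $B\ge3$ and even $p$, there is an example with $b=3$ and $V=p/8$ in which the left side is at least $c_1BV$, with $c_1>0$ absolute.*

By orthogonality, the $i$-th term of (4) is exactly the excess MSE of the Wiener filter. The theorem does not say that $\hat\Sigma_i$ approaches $\Sigma$. Both denoisers may stay far from the oracle BLP forever.

Gaussianity cannot simply be dropped. For a known non-Gaussian signal law, the Bayes denoiser is in general nonlinear at every step. We have not optimized the power of $b$, and the theorem does not cover the noiseless limit.

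#### 2.1.1 Comments on the proof

A denoiser can gain from nonlinearity only by learning about $\Sigma$ from the sample that it is denoising. We need a measure of this learning that controls the gain and has a bounded sum. The information about $\Sigma$ itself does not have a bounded sum. The squared increments of $\hat\Sigma_i$ do, but they do not obviously control the gain: a small change in a matrix has a large effect when it is applied to the vector that caused the change.

We therefore introduce an auxiliary observation, the *probe* $G=(X,U)$, where

$$X\sim N(0,\Sigma+I/4),\qquad U=\Sigma+Z.\tag{5}$$

Here $Z$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Given $\Sigma$, the variables $X$, $U$ and the samples are independent. The probe is used only in the proof.

**Proposition 2.2 (One observation).** *Let $\Sigma$ have any prior on $\Theta$, with mean $\bar\Sigma$. Let $Y=AS+\varepsilon$ be one observation from (2), and put*

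$$d=\mathbb E\|\mathbb E[\Sigma\mid Y]-\bar\Sigma\|_F^2,\qquad \iota=\mathcal I(G;Y).$$

*Then, for an absolute constant $c$,*

$$\mathbb E\big|\mathbb E[S\mid Y]-W_A(\bar\Sigma)Y\big|^2\le c(1+B)b^5(d+\iota),$$

$$\mathrm{KL}\big(\mathcal L(Y)\,\|\,N(0,I+A\bar\Sigma A^\top)\big)\le8b^4(d+\iota).$$

The probe does not depend on $A$. Hence both $d$ and $\iota$ telescope along any sequence of reductions.

The two parts of the probe have different roles. The vector $X$ can imitate a less noisy observation through any $A$, and this controls the observed part of the signal. The unobserved part is harder, because a single bit learned from $Y$ can change its prediction by a large amount. The matrix $U$ reveals such bits in advance. A second-order Stein identity then bounds the cost of having revealed them.

### 2.2 Reduced spiked models

In Thm. 2.1 each sample is denoised on arrival. We next let the denoiser use the whole data set. The result is dimension-free when $L$ is bounded. This includes spiked models of fixed rank, where $\|\Sigma\|_F^2$ is the sum of the squared spikes.

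**Theorem 2.3 (Spiked models).** *For any fixed $A_1,\dots,A_n$ and any prior on $\Theta$,*

$$\frac1n\sum_{i=1}^n\mathbb E\big|\mathbb E[S_i\mid Y_{\le n}]-W_{A_i}(\hat\Sigma_{-i})Y_i\big|^2\le\frac{C(L)}{\sqrt n},\tag{6}$$

*where $C(L)$ depends only on $L$. For every large $n$, there is a rank-one prior with $L=1$ and $A_i=I$ for which the left side is at least $c_2/\sqrt n$, with $c_2>0$ absolute.*

No delocalization, spectral gap or relation between $p$ and $n$ is assumed. In particular, (6) holds at phase transitions, which is where the lower bound arises.

### 2.3 Related work

Empirical Wiener filters go back to Efron and Morris (1972). Singer and Wu (2013) derived out-of-sample shrinkage in the spiked model. The equality of Dobriban et al. (2016) was extended to commuting reductions by Dobriban et al. (2020), and to whitened heteroscedastic noise by Leeb and Romanov (2021). These results concern fixed rank and optimize within families of shrinkers. Ghane et al. (2026) analyze learned linear denoisers in the proportional regime. Optimality among all estimators is known in low-rank models with specified priors and noise (e.g., Miolane, 2017; Zhang and Mondelli, 2024).

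Our results allow any rank, prior, reduction and competing denoiser. They give no explicit formula for the optimal error and, unlike Dobriban et al. (2016), they require Gaussian data.

Several tools are borrowed. Bounding Fisher information by a Stein kernel after adding noise is due to Nourdin et al. (2014) and Ledoux et al. (2015). Auxiliary observations appear in the pinning lemma of Montanari (2008) and in its Gaussian form (El Alaoui and Montanari, 2022). In our argument they leave no perturbation in the conclusion. Identity (13) is the integrated Bochner formula, whose Gaussian case is the second-order Stein formula of Bellec and Zhang (2021). The proof of Thm. 2.3 adapts the $\sqrt n$ bound on the total influence of monotone functions (O'Donnell, 2014), and is close in spirit to sample amplification (Axelrod et al., 2020).

## 3 Covariance matrix estimation

### 3.1 The posterior mean

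The MSE of a fixed linear filter is affine in $\Sigma$. Its posterior MSE on a new sample is therefore its MSE under the posterior mean. So $W_{A_i}(\hat\Sigma_{i-1})$ is the best linear filter computable from $Y_{<i}$, and one covariance estimator serves every reduction. Part 1 of Thm. 2.1 extends this optimality, up to a bounded total error, to nonlinear denoisers.

Part 2 shows that the same estimator determines the information in the data. Each divergence there is the entropy of a Gaussian minus that of a law with the same covariance. The chain rule therefore gives, for every $n$,

$$0\le\frac12\sum_{i=1}^n\mathbb E\log\frac{\det(I+A_i\hat\Sigma_{i-1}A_i^\top)}{\det(I+A_i\Sigma A_i^\top)}-\mathcal I(\Sigma;Y_{\le n})\le44\,b^4V.$$

### 3.2 From a denoiser to a covariance estimator

Now fix $\Sigma\in\Theta$, with no prior. Let $f_i(Y_i)$ be a prediction of $S_i$, for $i=1,\dots,k$. The function $f_i$ may depend on $A_i$, on $Y_{<i}$, and on an independent training set. For example, it may append $Y_i$ to the training set and run a matrix completion algorithm.

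Start from any $T_0\in\Theta$ and define

$$W_i=W_{A_i}(T_{i-1}),\quad H_i=(I-W_iA_i)^\top\big(\nabla f_i(Y_i)-W_i\big)A_i,\quad T_i=\Pi_\Theta(T_{i-1}+\eta H_i).\tag{7}$$

Here $\nabla f_i$ is the Jacobian and $\Pi_\Theta$ is projection in Frobenius norm. Put $\lambda=1+\sqrt B/2$.

**Theorem 3.1.** *Suppose each $f_i$ is locally Lipschitz, with $\mathbb E|f_i(Y_i)|^2<\infty$ and $\mathbb E\|\nabla f_i(Y_i)\|_F^2\le M^2$. With $\eta=2L/[\lambda(L+M)\sqrt k]$,*

$$\frac1k\sum_{i=1}^k\mathbb E\Big[|S_i-W_iY_i|^2+|f_i(Y_i)-W_iY_i|^2\Big]\le\frac1k\sum_{i=1}^k\mathbb E|S_i-f_i(Y_i)|^2+\frac{4\lambda L(L+M)}{\sqrt k}.$$

For $\Theta=\{0\preceq\Sigma\preceq BI\}$, the projection symmetrizes and clips eigenvalues. An efficient smooth denoiser thus yields an efficient EBLP.

The recursion moves the filter toward the *Jacobian* of the denoiser. This suggests an informal reading of the two coefficients in Dobriban et al. (2016), which we do not use later. Take $A_i=I$, $p/n\to\gamma$, and one spike $\ell>\sqrt\gamma$. The empirical component $\hat u$ depends on $Y_i$, and first-order perturbation theory puts the Jacobian of $\hat u\hat u^\top Y_i$ near $(1+\gamma/\ell)\hat u\hat u^\top$. The factor $1+\gamma/\ell$ is exactly the ratio of their out-of-sample coefficient to their in-sample coefficient.

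## 4 Denoising

### 4.1 Setup

An *in-sample denoiser* is any measurable map $f=(f_1,\dots,f_n)$ of the data $(A_i,Y_i)_{i\le n}$. Its risk is

$$R^{\rm in}(f,\Sigma)=\frac1n\sum_{i=1}^n\mathbb E_\Sigma|S_i-f_i|^2.$$

A *covariance estimator* takes values in $\Theta$ and may be randomized. The estimators below depend on $f$ but not on $\Sigma$. They come from a minimax argument, and we make no claim about their computational cost.

### 4.2 In-sample denoising

**Theorem 4.1.** *Fix any reductions and any in-sample denoiser $f$. There are covariance estimators $T_i$, based only on $Y_{-i}$, such that $\hat S_i=W_{A_i}(T_i)Y_i$ satisfies*

$$R^{\rm in}(\hat S,\Sigma)+\frac1{2n}\sum_{i=1}^n\mathbb E_\Sigma|f_i-\hat S_i|^2\le R^{\rm in}(f,\Sigma)+\frac{2C(L)}{\sqrt n}\qquad\text{for all }\Sigma\in\Theta.$$

*If each $f_i$ uses only $Y_{\le i}$, the inequality also holds with estimators $T_i$ based only on $Y_{<i}$ and last term $2K\|\Sigma\|_F^2/n$.*

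In spiked models, leave-one-out EBLPs therefore form an asymptotically complete class. The second term on the left says more: a denoiser pays in risk for its distance from the matching EBLP.

### 4.3 Out-of-sample denoising

Now let the $A_i$ be iid from any law satisfying (3), independent of the signals and noise. For a covariance estimator $T$ and a fresh sample $(A_0,Y_0)$, define

$$R^{\rm out}(T,\Sigma)=\mathbb E_\Sigma|S_0-W_{A_0}(T)Y_0|^2.$$

**Theorem 4.2.** *For every in-sample denoiser $f$ on $n$ samples and every $k\ge1$, there is a covariance estimator $T$ based on $n+k$ samples such that*

$$R^{\rm out}(T,\Sigma)\le R^{\rm in}(f,\Sigma)+\frac{K\|\Sigma\|_F^2}{k}\qquad\text{for all }\Sigma\in\Theta.$$

Since $\|\Sigma\|_F^2\le B\operatorname{tr}\Sigma$, an error of $\epsilon\operatorname{tr}\Sigma$ costs at most $\lceil KB/\epsilon\rceil$ extra samples. This number does not depend on $n$, $p$, the rank, or the law of the reductions.

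The *regret* of a method is its risk minus that of the oracle BLP. Fix one of three criteria: Bayes risk under a prior on $\Theta$, maximal risk over a set $\Theta_0\subseteq\Theta$, or maximal regret over $\Theta_0$. Let $\rho_n^{\rm in}$ be its infimum over all in-sample denoisers on $n$ samples. Let $\rho_n^{\rm out}$ be its infimum over out-of-sample EBLPs trained on $n$ samples.

**Corollary 4.3 (In-sample vs out-of-sample).** *For $n\ge2$ and $k\ge1$,*

$$\rho^{\rm out}_{n+k}-KL^2/k\le\rho_n^{\rm in}\le\rho^{\rm out}_{n-1}.$$

*Consider problems indexed by $p$, with $B$ bounded, and put $\tau=\sup_\Theta\operatorname{tr}\Sigma>0$. If either $\rho_n^{\rm in}/\tau$ or $\rho_n^{\rm out}/\tau$ has one limit along all sequences with $n,p\to\infty$ and $p/n\to\gamma$, then the other has the same limit.*

We can also transfer lower bounds from covariance estimation to denoising. Let $\mathfrak R_n$ be the minimax in-sample regret over $\Theta_0$. Let $\mathfrak F_n$ be the minimax risk for estimating $\Sigma\in\Theta_0$ in squared Frobenius norm from $n$ reduced samples.

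**Corollary 4.4.** *Suppose $\mathbb E\|A_0\Delta A_0^\top\|_F^2\ge\kappa\|\Delta\|_F^2$ for all symmetric $\Delta$. Then*

$$\kappa b^{-3}\,\mathfrak F_{2n}-KL^2/n\le\mathfrak R_n\le\lambda^2\,\mathfrak F_{n-1}.$$

When entries are observed independently with probability $\delta$, the hypothesis holds with $\kappa=\delta^2$. A lower bound for covariance estimation then applies to every imputation algorithm.

## 5 Proofs

### 5.1 Preliminaries

For a random vector or matrix $F$, write $\|F\|_2^2=\mathbb E\|F\|_F^2$.

Let $\Sigma,T\in\Theta$ and $C=I+A\Sigma A^\top$. Under $\Sigma$, the covariance of $S-W_A(T)Y$ with $Y$ is

$$\Gamma=\big(W_A(\Sigma)-W_A(T)\big)C=\big(I-W_A(T)A\big)(\Sigma-T)A^\top.\tag{8}$$

Writing $W_A(T)=T^{1/2}P^\top(I+PP^\top)^{-1}$ with $P=AT^{1/2}$ shows that $\|W_A(T)\|\le\sqrt B/2$. Hence

$$\|I-W_A(T)A\|\le\lambda,\qquad\|\Gamma\|\le b\sqrt B.\tag{9}$$

Let $p(G\mid\Sigma)$ be the density of the probe. Under $\Sigma$, the variable $\log[p(G\mid\Sigma)/p(G\mid T)]$ has

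$$\text{mean}\le\tfrac92\|\Sigma-T\|_F^2,\qquad\text{variance}\le9\|\Sigma-T\|_F^2.\tag{10}$$

Indeed, $U$ contributes $1/2$ and $1$ to the two constants. For $X$, the mean is a Bregman divergence of $-\frac12\log\det$. This function has Hessian at most $8$ on matrices $\succeq I/4$, so the contribution is at most $4$. The variance for $X$ is $\frac12\|Q^{-1/2}(\Sigma-T)Q^{-1/2}\|_F^2$ with $Q=T+I/4$, which contributes at most $8$.

We use four published results. Below, $\nu_0$ is the standard Gaussian law and $\mathcal W_2$ is the quadratic Wasserstein distance.

- **(F1)** Suppose a centered vector $\xi$ has a Stein kernel $\tau$, meaning that $\mathbb E[\xi\varphi(\xi)]=\mathbb E[\tau(\xi)\nabla\varphi(\xi)]$ for smooth test functions $\varphi$. Then $\mathcal W_2(\mathcal L(\xi),\nu_0)\le\|\tau(\xi)-I\|_2$ (Ledoux et al., 2015, Prop. 3.1).
- **(F2)** $\mathcal W_2(\nu,\nu_0)^2\le2\,\mathrm{KL}(\nu\|\nu_0)$ (Talagrand, 1996).
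- **(F3)** If $\nu$ has smooth positive density $h$ with respect to $N(0,Q)$, then $\mathrm{KL}(\nu\|N(0,Q))\le\frac12\|Q\|\int|\nabla\log h|^2d\nu$ (Gross, 1975).
- **(F4)** If $\xi$ is square integrable and $Z$ is an independent standard Gaussian, then $\mathcal I(\xi;\xi+Z)=\frac12\int_0^1\|\xi-\mathbb E[\xi\mid\sqrt t\,\xi+Z]\|_2^2\,dt$ (Guo et al., 2005).

### 5.2 Proof of Prop. 2.2

Put $\Delta=\Sigma-\bar\Sigma$, $C_s=sI+A\Sigma A^\top$ and $\bar C_s=\mathbb EC_s$. We omit the subscript when $s=1$. The main quantity is

$$E=\big\|A\,\mathbb E[\Delta\mid G]\,A^\top\big\|_2^2,$$

which measures what the probe says about the observed part of $\Sigma$. We first bound $E$ in terms of $d+\iota$. We then bound everything else in terms of $d$ and $E$.

#### 5.2.1 The observed part of the covariance

**Lemma 5.1.** $E\le12b^3(d+\iota)$.

*Proof.* Let $\tilde Y=\bar C^{-1/2}Y$. Gaussian integration by parts, given $\Sigma$, shows that $\bar C^{-1/2}\mathbb E[C\mid Y]\bar C^{-1/2}$ is a Stein kernel of $\tilde Y$. Its distance from $I$ in $\|\cdot\|_2$ is at most $\sqrt d$.

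By (F1), there is a standard Gaussian $\zeta$ with $\|\tilde Y-\zeta\|_2\le\sqrt d$. Construct it to be conditionally independent of $G$ given $Y$. Then $\mathcal I(G;\zeta)\le\iota$, and (F2) gives $\mathbb E\,\mathcal W_2(\mathcal L(\zeta\mid G),\nu_0)^2\le2\iota$. By the triangle inequality,

$$\mathbb E\,\mathcal W_2\big(\mathcal L(\tilde Y\mid G),\nu_0\big)^2\le(\sqrt d+\sqrt{2\iota})^2\le3(d+\iota).$$

Given $G$, the second moment matrix of $\tilde Y$ is $Q=\bar C^{-1/2}\mathbb E[C\mid G]\bar C^{-1/2}\preceq bI$. For any coupling $(\xi,\xi')$ of this conditional law with $\nu_0$,

$$Q-I=\mathbb E(\xi-\xi')\xi^\top+\mathbb E\,\xi'(\xi-\xi')^\top.$$

For scalar random $a$ we have $|\mathbb E[a\xi]|^2\le b\,\mathbb Ea^2$ and $|\mathbb E[a\xi']|^2\le\mathbb Ea^2$. Applying these to the coordinates of $\xi-\xi'$ gives $\|Q-I\|_F\le2\sqrt b\,\mathcal W_2(\mathcal L(\tilde Y\mid G),\nu_0)$. Finally, $A\,\mathbb E[\Delta\mid G]A^\top=\bar C^{1/2}(Q-I)\bar C^{1/2}$ has Frobenius norm at most $b\|Q-I\|_F$. ∎

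#### 5.2.2 Splitting the noise

For $s\in\{\frac14,\frac12,1\}$, let $Y^s$ be $AS$ plus white noise of variance $s$. Couple the noises through independent increments, with $Y^1=Y$.

For $t\in[0,1]$, put $U_t=\sqrt t\,U+\sqrt{1-t}\,Z'$, where $Z'$ is an independent copy of $Z$. Thus $U_t$ is $\sqrt t\,\Sigma$ plus standard Gaussian noise.

**Lemma 5.2.** *Let $r<s$ be two of the three noise levels, and let $F$ be a bounded matrix-valued function of $(\Sigma,U_t)$. Then*

$$\big\|\mathbb E[FC_s^{-1}Y^s\mid Y^s,U_t]\big\|_2^2\le\frac{\|\mathbb E[F\mid Y^r,U_t]\|_2^2}{s-r}.$$

*Proof.* Let $\xi=Y^s-Y^r$. Gaussian regression gives $\mathbb E[\xi\mid\Sigma,U_t,Y^s]=(s-r)C_s^{-1}Y^s$. The vector on the left is therefore $(s-r)^{-1}\mathbb E[F\xi\mid Y^s,U_t]$.

The increment $\xi$ is independent of $(\Sigma,U_t,Y^r)$. Conditioning first on $(Y^r,U_t,\xi)$, we may replace $F$ by $F'=\mathbb E[F\mid Y^r,U_t]$. Jensen's inequality and $\mathbb E|F'\xi|^2=(s-r)\|F'\|_2^2$ finish the proof. ∎

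Define $\psi_{s,t}=\mathbb E[C_s^{-1}Y^s\mid Y^s,U_t]$. This is minus the gradient of the log density of $Y^s$ given $U_t$.

**Lemma 5.3.** *For all $t\in[0,1]$,*

$$\|\psi_{1,t}-\bar C^{-1}Y\|_2^2\le\tfrac43E,\qquad\|\psi_{1/2,t}-\bar C_{1/2}^{-1}Y^{1/2}\|_2^2\le16E.$$

*Proof.* Apply Lemma 5.2 with $r=\frac14$ and $F=I-\bar C_s^{-1}C_s=-\bar C_s^{-1}A\Delta A^\top$. This gives

$$\|\psi_{s,t}-\bar C_s^{-1}Y^s\|_2^2\le\frac{\|A\,\mathbb E[\Delta\mid Y^{1/4},U_t]A^\top\|_2^2}{s^2(s-\frac14)}.$$

Jointly with $(\Sigma,U_t)$, the vector $Y^{1/4}$ has the law of $AX+\frac12(I-AA^\top)^{1/2}\zeta$, for an independent standard Gaussian $\zeta$. This vector and $U_t$ are functions of $G$ and independent noise. By Jensen's inequality, the numerator is at most $E$. ∎

Taking $t=0$ and using (F3) gives $\mathrm{KL}(\mathcal L(Y)\|N(0,\bar C))\le\frac23bE$. With Lemma 5.1, this proves the second claim of the proposition.

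#### 5.2.3 The whole covariance

The next lemma passes from the observed part of $\Sigma$ to all of it. Put

$$m(t)=\big\|\mathbb E[\Sigma\mid Y^{1/2},U_t]-\mathbb E[\Sigma\mid U_t]\big\|_2^2.$$

**Lemma 5.4.** *There is $t\in[0,1]$ with $m(t)\le16bE$.*

*Proof.* Since $U$ and $Y^{1/2}$ are independent given $\Sigma$, the chain rule and (F4) give

$$\mathcal I(U;Y^{1/2})=\mathcal I(U;\Sigma)-\mathcal I(U;\Sigma\mid Y^{1/2})=\frac12\int_0^1m(t)\,dt.$$

On the other hand, (F3) and Lemma 5.3 at $t=1$ give

$$\mathcal I(U;Y^{1/2})\le\mathbb E\,\mathrm{KL}\big(\mathcal L(Y^{1/2}\mid U)\,\|\,N(0,\bar C_{1/2})\big)\le8bE.\qquad∎$$

#### 5.2.4 The denoiser

Fix $t$ from Lemma 5.4. Let $\Gamma$ be as in (8) with $T=\bar\Sigma$, and put $\Gamma_t=\mathbb E[\Gamma\mid U_t]$. Conditioning first on $(\Sigma,Y)$,

$$\mathbb E[S\mid Y]-W_A(\bar\Sigma)Y=\mathbb E[\Gamma C^{-1}Y\mid Y]=g_1+g_2,$$

where $g_1=\mathbb E[\Gamma_tC^{-1}Y\mid Y]$ and $g_2=\mathbb E[(\Gamma-\Gamma_t)C^{-1}Y\mid Y]$.

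**The term $g_2$.** By (8) and (9),

$$\|\mathbb E[\Gamma-\Gamma_t\mid Y^{1/2},U_t]\|_2\le\lambda\sqrt{m(t)}.\tag{11}$$

Lemma 5.2 with $r=\frac12$ and $s=1$, followed by Jensen's inequality, gives $\|g_2\|_2\le\lambda\sqrt{2m(t)}$.

**The term $g_1$.** Put $D(y)=\mathbb E[\Gamma_t\mid Y=y]$, so that $D(Y)=\mathbb E[\Gamma\mid Y]-\mathbb E[\Gamma-\Gamma_t\mid Y]$. Since $Y$ is $Y^{1/2}$ plus independent noise, (8), (9) and (11) give

$$\|D(Y)\|_2\le\lambda\sqrt d+\lambda\sqrt{m(t)}.\tag{12}$$

Let $\psi(y)=\mathbb E[C^{-1}y\mid Y=y]$, which is minus the gradient of the log density of $Y$. Put $u=\psi_{1,t}-\psi(Y)$. Because $\psi(Y)$ is the $L^2$ projection of $\psi_{1,t}$ onto functions of $Y$, Lemma 5.3 gives $\|u\|_2^2\le\frac43E$.

Differentiating Bayes' formula yields

$$\partial_jD(Y)=-\mathbb E[\Gamma_tu_j\mid Y],\qquad\nabla\psi(Y)=\mathbb E[C^{-1}\mid Y]-\operatorname{Cov}(C^{-1}Y\mid Y)\preceq I.$$

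For a vector field $v$, write $\delta(v)=v\cdot\psi-\operatorname{div}v$. We have $g_1=D\psi+\mathbb E[\Gamma_tu\mid Y]$. Hence the $a$-th coordinate of $g_1$ is $\delta$ applied to the $a$-th row of $D$.

Integration by parts gives $\mathbb E[\delta(v)\varphi]=\mathbb E[v\cdot\nabla\varphi]$. Also $\partial_j\delta(v)=v\cdot\partial_j\psi+\delta(\partial_jv)$. Using the first identity twice, we obtain

$$\mathbb E\,\delta(v)^2=\mathbb E\,v^\top(\nabla\psi)v+\mathbb E\sum_{j,l}\partial_jv_l\,\partial_lv_j.\tag{13}$$

These steps are valid for the rows of $D$. Indeed, $I\preceq C\preceq bI$ and $\Gamma$ is bounded. So $D$, $\psi$ and their derivatives grow at most polynomially, while the density of $Y$ has Gaussian tails.

Sum (13) over the rows of $D$. The first terms add up to at most $\|D(Y)\|_2^2$. For the second terms, let $(\Gamma_t',u')$ be a conditionally independent copy of $(\Gamma_t,u)$ given $Y$. By (9),

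$$\mathbb E\sum_{a,j,l}\partial_jD_{al}\,\partial_lD_{aj}=\mathbb E\langle\Gamma_tu',\Gamma_t'u\rangle\le Bb^2\|u\|_2^2.$$

Only the operator norm of $\Gamma$ enters here, which is why no dimension factor appears. We conclude that $\|g_1\|_2^2\le\|D(Y)\|_2^2+\frac43Bb^2E$.

**Conclusion.** Combining the two terms with (12) and Lemma 5.4,

$$\|g_1+g_2\|_2\le\lambda\sqrt d+(1+\sqrt2)\lambda\sqrt{16bE}+b\sqrt{4BE/3}.$$

Since $\lambda^2\le2(1+B)$ and $b\ge1$, Lemma 5.1 proves the first claim. ∎

### 5.3 Proof of Thm. 2.1

**Parts 1 and 2.** Apply Prop. 2.2 conditionally on $Y_{<i}$, with the posterior as prior and the same probe for every $i$. After averaging, $d$ and $\iota$ become

$$d_i=\|\hat\Sigma_i-\hat\Sigma_{i-1}\|_2^2,\qquad\iota_i=\mathcal I(G;Y_i\mid Y_{<i}).$$

Martingale increments are orthogonal, so $\sum_id_i\le V$. By the chain rule, data processing and (10),

$$\sum_{i\le n}\iota_i=\mathcal I(G;Y_{\le n})\le\mathcal I(G;\Sigma)\le\mathbb E\log\frac{p(G\mid\Sigma)}{p(G\mid\mathbb E\Sigma)}\le\tfrac92V.$$

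Thus $\sum_i(d_i+\iota_i)\le\frac{11}2V$. Both parts follow, with $c_0=11c/2$.

**Part 3.** Split the coordinates into $p/2$ pairs. On pair $j$, let the signal be $(z+\sigma_jz',\sqrt{B-2}\,z)$. Here $z,z'$ are standard Gaussians, drawn afresh for each pair and sample. The unknown parameters $\sigma_j$ are independent and uniform on $\{0,1\}$. For $i\le p/2$, let $A_i$ select the first coordinate of pair $i$.

Then (3) holds with $b=3$, and $V=p/8$. Earlier samples say nothing about $\sigma_i$. So the Bayes prediction of the second coordinate of pair $i$ is

$$\sqrt{B-2}\;Y_i\,\mathbb E[(2+\sigma_i^2)^{-1}\mid Y_i].$$

This is $\sqrt{B-2}$ times a fixed nonlinear function of $Y_i$, and the law of $Y_i$ does not depend on $B$. Each of the first $p/2$ terms of (4) is therefore at least an absolute constant times $B-2\ge B/3$. ∎

### 5.4 Proof of Thm. 2.3

#### 5.4.1 Upper bound

We may take $B=L$ and $b=1+L$. By Prop. 2.2, applied conditionally on $Y_{-i}$, it suffices to bound $\sum_i(d_i+\iota_i)$ by $\sqrt n$ times a function of $L$. Now

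$$d_i=\|\hat\Sigma_n-\hat\Sigma_{-i}\|_2^2,\qquad\iota_i=\mathcal I(G;Y_i\mid Y_{-i}).$$

For a data set $y$, let $\hat\Sigma_n(y)$ be the posterior mean and $p(G\mid y)$ the posterior density of the probe. Define

$$\Lambda(y)=\|\Sigma-\hat\Sigma_n(y)\|_F^2+\log\frac{p(G\mid\Sigma)}{p(G\mid y)}.$$

Let $Y^{(i)}$ be the data with $Y_i$ replaced by independent $N(0,I)$ noise. Among rules based on $Y_{-i}$ and independent noise, the squared error is minimized by $\hat\Sigma_{-i}$ and the logarithmic loss by $p(G\mid Y_{-i})$. Therefore

$$d_i+\iota_i\le\mathbb E\Lambda(Y^{(i)})-\mathbb E\Lambda(Y_{\le n})=\mathbb E\big[(\ell_i-1)\Lambda(Y_{\le n})\big].$$

Here $\ell_i$ is the density ratio of $N(0,I)$ to $N(0,I+A_i\Sigma A_i^\top)$, evaluated at $Y_i$. Given $\Sigma$, the $\ell_i$ are independent with mean one. If $a_j$ are the eigenvalues of $A_i\Sigma A_i^\top$, then

$$\mathbb E[\ell_i^2\mid\Sigma]=\prod_j\Big(1+\frac{a_j^2}{1+2a_j}\Big)^{1/2}\le e^{L^2/2}.$$

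By the Cauchy–Schwarz inequality,

$$\sum_i(d_i+\iota_i)\le\sqrt n\,e^{L^2/4}\,\|\Lambda(Y_{\le n})\|_2.$$

It remains to bound the last norm. The first term of $\Lambda$ is at most $4L^2$. Call the second term $\Lambda'$. Since $\mathbb Ee^{-\Lambda'}=1$, its negative part has second moment at most $2$.

By Jensen's inequality, $\Lambda'$ is at most the posterior average over $T$ of $\log[p(G\mid\Sigma)/p(G\mid T)]$. Given $(\Sigma,Y_{\le n})$, the probe has density $p(\cdot\mid\Sigma)$. So (10) bounds the second moment of the positive part by a function of $L$. ∎

#### 5.4.2 Lower bound

Let $A_i=I$ and $\Sigma=e_Je_J^\top$, with $J$ uniform on $\{1,\dots,p\}$. Put $m=n-1$, $h=(1-\log2)/2$ and $p=1+\lceil e^{mh}\rceil$. By symmetry, it suffices to treat the term $i=n$.

Let $r(y)=2^{-1/2}e^{y^2/4}$ be the density ratio of $N(0,2)$ to $N(0,1)$. Put $P_j=\prod_{i\le m}r(Y_{ij})$ and $Q=\sum_{j\ne J}P_j$. After $m$ samples, the true index has posterior weight $w=P_J/(P_J+Q)$.

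We first locate $Q$. Markov's inequality gives $Q\le4(p-1)$ with probability at least $3/4$. For $j\ne J$, a change of measure and the central limit theorem give

$$\mathbb P\big(mh-2\sqrt m\le\log P_j\le mh-\sqrt m\big)\ge c'e^{-mh+\sqrt m}.$$

These $p-1$ events are independent, so at least one occurs with probability tending to one. Hence $|\log Q-mh|\le2\sqrt m$ with probability at least $1/2$, for large $m$.

Independently of $Q$, the variable $\log P_J$ has the law of $\frac12\chi_m^2-\frac m2\log2$. Its density is at least $c''/\sqrt m$ within $3\sqrt m$ of its mean $mh$. Thus $w\in[\frac13,\frac23]$ with probability at least a constant times $m^{-1/2}$.

Condition on $J$ and on the first $m$ samples, and suppose this event holds. In coordinate $J$, the Wiener filter multiplies $Y_{nJ}$ by $w/(1+w)\le0.4$. The Bayes denoiser multiplies it by

$$\frac12\cdot\frac{w\,r(Y_{nJ})}{w\,r(Y_{nJ})+Q'},$$

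where $Q'\ge0$ is independent of $Y_{nJ}$ and has mean $1-w$. With probability bounded below, $Q'\le2$ and $r(Y_{nJ})\ge54$. The Bayes multiplier is then at least $0.45$, and $|Y_{nJ}|\ge1$. So the expected squared difference is at least $c_2/\sqrt n$. ∎

### 5.5 Proof of Thm. 3.1

Put $h_i(y)=f_i(y)-W_iy$. Expanding the square,

$$|S_i-W_iY_i|^2+|h_i(Y_i)|^2-|S_i-f_i(Y_i)|^2=2\langle S_i-W_iY_i,h_i(Y_i)\rangle.$$

Condition on $A_i$, the past and the training set. By Stein's lemma (Stein, 1981) and (8), the right side has the same expectation as

$$2\big\langle(I-W_iA_i)(\Sigma-T_{i-1})A_i^\top,\nabla h_i(Y_i)\big\rangle=2\langle\Sigma-T_{i-1},H_i\rangle.$$

The rest is the online gradient argument of Zinkevich (2003). Projection onto $\Theta$ does not increase the distance to $\Sigma$, so

$$2\eta\langle\Sigma-T_{i-1},H_i\rangle\le\|\Sigma-T_{i-1}\|_F^2-\|\Sigma-T_i\|_F^2+\eta^2\|H_i\|_F^2.$$

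By (9) and $\|W_i\|_F\le L$, we have $\|H_i\|_2\le\lambda(L+M)$. Summing over $i$ bounds the total excess by $4L^2/\eta+\eta k\lambda^2(L+M)^2$. The chosen $\eta$ gives the claim. ∎

### 5.6 Proofs for denoising

We use the following form of Wald's (1950) minimax argument.

**Lemma 5.5.** *Let the data $\omega$ lie in a standard Borel space, with laws $P_\Sigma$ dominated by a probability measure $\mu$. Let the loss $\ell_\Sigma(\omega,T)$ be measurable in $\omega$ and continuous in $T\in\Theta$, with $\sup_T|\ell_\Sigma|$ integrable under $P_\Sigma$. Suppose every finitely supported prior admits an estimator with average risk at most zero. Then some randomized estimator has risk at most zero at every $\Sigma$.*

*Proof.* Markov kernels into the compact set $\Theta$ form a convex, weak-$*$ compact subset of the dual of $L^1(\mu;C(\Theta))$. Each risk is affine and continuous on this set. For finitely many values of $\Sigma$, the attainable risk vectors therefore form a compact convex set.

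If that set missed the nonpositive orthant, a separating hyperplane would give a prior with positive Bayes risk. So the closed sets $\{\text{risk at }\Sigma\le0\}$ have the finite intersection property. Compactness gives a common point. ∎

#### 5.6.1 Proof of Thm. 4.1

Discard the values of $\Sigma$ at which $f$ has infinite risk, and fix a finitely supported prior on the rest. Put $\mu_i=\mathbb E[S_i\mid Y_{\le n}]$, $w_i=W_{A_i}(\hat\Sigma_{-i})Y_i$ and $N_i=\|\mu_i-w_i\|_2^2$. Orthogonality and the triangle inequality give

$$\|S_i-w_i\|_2^2-\|S_i-f_i\|_2^2=N_i-\|f_i-\mu_i\|_2^2,\qquad\tfrac12\|f_i-w_i\|_2^2\le N_i+\|f_i-\mu_i\|_2^2.$$

The two left sides add up to at most $2N_i$. By Thm. 2.3, the average of $2N_i$ is at most $2C(L)/\sqrt n$.

Now apply Lemma 5.5 with $\omega=(i,Y_{-i})$, where $i$ is uniform, and with loss

$$\mathbb E_\Sigma\Big[|S_i-W_{A_i}(T)Y_i|^2+\tfrac12|f_i-W_{A_i}(T)Y_i|^2-|S_i-f_i|^2\;\Big|\;Y_{-i}\Big]-\frac{2C(L)}{\sqrt n}.$$

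This proves the first claim. For the second, take $\mu_i=\mathbb E[S_i\mid Y_{\le i}]$, $w_i=W_{A_i}(\hat\Sigma_{i-1})Y_i$ and $\omega=(i,Y_{<i})$. Subtract $2K\|\Sigma\|_F^2/n$ in the loss, and use Thm. 2.1 with $V\le\mathbb E\|\Sigma\|_F^2$. ∎

#### 5.6.2 Proof of Thm. 4.2

Again discard the values of $\Sigma$ with infinite risk, and fix a finitely supported prior. Let $r_i^{\rm in}$ be the Bayes risk for $S_i$ given $i$ samples. Let $r_i^{\rm out}$ be the average out-of-sample risk of $\hat\Sigma_i$.

By exchangeability, $r_i^{\rm in}$ is nonincreasing, and the average risk of $f$ is at least $r_n^{\rm in}$. By the optimality noted in Sec. 3.1, $r_i^{\rm out}$ is also nonincreasing. Thm. 2.1, applied given the reductions, shows that

$$\sum_i\big(r_{i-1}^{\rm out}-r_i^{\rm in}\big)\le KV,$$

with nonnegative terms. Hence some $i\in\{n+1,\dots,n+k\}$ satisfies

$$r_{n+k}^{\rm out}\le r_{i-1}^{\rm out}\le r_i^{\rm in}+\frac{KV}k\le r_n^{\rm in}+\frac{K\,\mathbb E\|\Sigma\|_F^2}k.$$

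Apply Lemma 5.5 to the $n+k$ samples, with loss

$$\mathbb E_\Sigma|S_0-W_{A_0}(T)Y_0|^2-R^{\rm in}(f,\Sigma)-K\|\Sigma\|_F^2/k.\qquad∎$$

#### 5.6.3 Proof of Cors. 4.3 and 4.4

The left inequality in Cor. 4.3 follows from Thm. 4.2. The right inequality holds because an EBLP trained on $Y_{-i}$ and applied to $Y_i$ is an in-sample denoiser. Averaging out its randomization only lowers the risk.

These inequalities also give $\rho^{\rm in}_{n+1}\le\rho^{\rm out}_n\le\rho^{\rm in}_{n-k}+KL^2/k$. For the limits, take $k=\lceil\sqrt n\rceil$ and $b=1+B$, and use $L^2\le B\tau$.

For Cor. 4.4, (8) shows that the filter $W_A(T)$ has regret $\|\Gamma C^{-1/2}\|_F^2$. Since $A\Gamma=(I+ATA^\top)^{-1}A(\Sigma-T)A^\top$,

$$b^{-3}\|A(\Sigma-T)A^\top\|_F^2\le\|\Gamma C^{-1/2}\|_F^2\le\lambda^2\|\Sigma-T\|_F^2.$$

Projecting an estimator onto $\Theta$ does not increase its Frobenius loss. The minimax out-of-sample regret therefore lies between $\kappa b^{-3}\mathfrak F_n$ and $\lambda^2\mathfrak F_n$. Now apply Cor. 4.3 with $k=n$. ∎
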